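\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\GC}{\mathcal{GC}}
\newcommand{\ISC}[1]{\mathcal{ISC}^{#1}}
\newcommand{\OPC}[1]{\mathcal{OPC}^{#1}}
\newcommand{\mip}{\mathsf{P}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\lb}{\lambda_{lb}}
\newcommand{\ub}{\lambda_{ub}}
\newcommand{\isp}{\mathtt{isp}}
\newcommand{\obp}{\mathtt{obp}}
\newcommand{\score}{\mathtt{score}_{\lambda}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bx}{\mathbf{x}}

\title{Grid Search for Cut Selection Fails on a Triangle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixed-integer linear programming solvers rank cutting planes by a weighted
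score, whose weights are often tuned on a grid. Turner, Koch, Serrano, and
Winkler proved that for every finite grid there are infinitely many instances
on which a pure cutting plane method runs forever at each grid value, although
infinitely many other values succeed. Their proof uses a two-parameter family
in three variables and relies on computer algebra. We give a short proof that
can be checked by hand. It uses two variables, one triangle, and one parameter
in the objective. Dividing this parameter by twelve moves the interval of
successful weights entirely to the right of where it was, and the theorem
follows from the pigeonhole principle. We also obtain a single sequence of
instances, each solvable with one cut, of which a grid with $m$ values solves
at most $m$.
\end{abstract}

\section{Introduction}

We write a Mixed-Integer Linear Program (MILP) in the form
\begin{align}
  \max\{\bc^{\intercal}\bx \;\mid\; \mathbf{A}\bx\le\mathbf{b},\;\;
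  \bx\in\mathbb{R}^{d},\;\; x_i\in\mathbb{Z}\;\;\forall i\in\mathcal{J}\},
  \label{eq:milp}
\end{align}
where $\mathcal{J}\subseteq\{1,\dots,d\}$. Dropping the conditions
$x_i\in\mathbb{Z}$ gives its linear programming (LP) relaxation. A
\emph{valid cut} is an inequality $\ba^{\intercal}\bx\le\beta$, with
$\ba\neq\mathbf{0}$, that holds at every feasible point of \eqref{eq:milp}. It
\emph{separates} the points that violate it.

A \emph{pure cutting plane method} solves the relaxation and stops if the LP
optimum is feasible for \eqref{eq:milp}. Otherwise it performs a \emph{round}:
it receives candidate cuts that separate the LP optimum, adds some of them, and
solves again. Choosing among the candidates is called \emph{cut selection}.
Turner, Koch, Serrano, and Winkler \cite{turner} showed that when this choice
is made by a weighted score, a grid search over the weight can miss every value
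for which the method stops. The purpose of this paper is to prove their theorem
simply.

Section \ref{sec:related} reviews earlier work and says what we take from it.
Section \ref{sec:theorem} states the theorem and the idea behind our
construction. The complete proof, which uses no outside results, is in Appendix
\ref{sec:proof}.

\section{Related Work}\label{sec:related}

The model for results of this kind is \cite[Theorem 3.1]{branch}, where Balcan,
Dick, Sandholm, and Vitercik show that a fixed discretisation of a branching
parameter can give exponentially large trees while an interval of other values
gives trees of constant size. For cuts, \cite[Section 4]{sample} observes that
hyperplanes divide the space of scoring weights into regions on which the
selected cut is constant, and derives sample complexity bounds. More recently,
Cheng and Basu \cite[Section 5.1.1]{cheng} give a MILP with one integer and one
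continuous variable in which every convex combination of efficacy and objective
parallelism prefers the cut with the smaller bound improvement. Their example
has the same variable types as ours, but its ranking does not depend on the
weight.

The closest work is \cite[Theorem 3.1 and Appendix A]{turner}, which contains
the only earlier proof of Theorem \ref{thm:main} that we know of. We keep its
overall design and its names for the cuts. In that design only the objective
varies over the family, and one good cut competes with two sequences of weak
cuts. The cuts within a sequence differ only in their right-hand sides, and the
good cut wins only for intermediate weights. The design is realised in
\cite{turner} on a tetrahedron with two objective parameters. The analysis takes
fifteen lemmas and uses Mathematica. It enumerates the vertices created by each
cut, finds in closed form the curve of parameters on which the interval of good
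weights shrinks to a point, moves along this curve, and then perturbs away from
it.

Our contribution is a construction that makes these steps unnecessary. First,
our weak cuts are variable bounds, and every relaxation they produce has a
coordinatewise largest point, so no vertices need to be enumerated. Second, we
write down infinitely many pairwise disjoint intervals of good weights, so no
interval needs to be steered into a gap of the grid. Their disjointness is a
one-line inequality.

\section{Defeating a Finite Grid Search}\label{sec:theorem}

The scoring rule studied in \cite{turner} is
\begin{align}
  \score(\ba) := \lambda\,\isp(\ba) + (1-\lambda)\,\obp(\ba,\bc),
  \qquad \lambda\in[0,1], \label{eq:score}
\end{align}
where the integer support and the objective parallelism of a cut are
\begin{align*}
  \isp(\ba) := \frac{|\{i\in\mathcal{J} : \alpha_i\neq0\}|}
                    {|\{i : \alpha_i\neq0\}|},
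  \qquad
  \obp(\ba,\bc) := \frac{|\ba^{\intercal}\bc|}{\|\ba\|_2\,\|\bc\|_2}.
\end{align*}
The score is unchanged when $\bc$ is negated, so it makes no difference that
\cite{turner} minimises and we maximise. By \emph{the method with weight
$\lambda$} we mean the pure cutting plane method that adds exactly one
highest-scoring candidate per round. As in \cite{turner}, the candidates are
specified as part of the construction. Ties are resolved there in favour of the
good cut. Here they may be resolved in any way.

\begin{theorem}[Turner, Koch, Serrano, and Winkler]\label{thm:main}
Let $\Lambda\subset[0,1]$ be finite. There exist an infinite family of MILPs,
an infinite set of cuts valid for all of them, offered three per round, and an
interval $K\subset[0,1]$ of positive length, such that on every instance of the
family:
\begin{enumerate}
  \item[(i)] for every $\lambda\in\Lambda$, the method with weight $\lambda$
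  never stops;
  \item[(ii)] for every $\lambda\in K$, it stops at the MILP optimum after one
  round.
\end{enumerate}
Every cut offered separates the LP optimum of the round in which it is offered.
\end{theorem}

The three cuts on offer will have normals $(1,0)$, $(12,5)$, and $(0,1)$, the
middle one being the good cut. Their integer supports are $1$, $\frac12$, and
$0$. The vector $(3,11)$ has components $3$, $7$, and $11$ in these three
directions. Both triples are arithmetic progressions, so for the objective
$(3,11)$ the score of the good cut is the average of the other two, and it can
at best tie. Changing the objective to $(3+t,11)$ with $t>0$ opens a short
interval of weights on which the good cut wins. Both ends of this interval move
in the same direction as $t$ varies, which is why one parameter is enough.
Appendix \ref{sec:proof} gives the details.

\section{Conclusion}

We have shown that the failure of grid search discovered in \cite{turner}
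already occurs on a fixed triangle with rational data. Two variables is the
minimum, since with one variable all cuts have equal scores for every $\lambda$.
Like the original, our result concerns selection among prescribed candidates,
and makes no claim about the cuts that a particular solver would generate.

\appendix

\section{Proof of Theorem \ref{thm:main} from Section \ref{sec:theorem}}
\label{sec:proof}

For $t\in[-1,1]$ let $\bc_t:=(3+t,\,11)$, and consider the MILP
\begin{align*}
  \mip(t):\qquad \max\bigl\{(3+t)x_1+11x_2 \;\bigm|\;
  0\le x_2\le x_1\le\tfrac32,\;\; x_1\in\mathbb{Z},\;\; x_2\in\mathbb{R}\bigr\}.
\end{align*}
Every feasible point has $x_2\le x_1\le1$, and both objective coefficients are
positive, so the optimum is $(1,1)$.

Put $r_n:=\frac54+\frac{1}{4(n+1)}$, so that $\frac32=r_0>r_1>\dots>\frac54$.
In round $n\ge1$ we offer the good cut, the integer support cut, and the
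objective parallelism cut:
\begin{align*}
  \GC:\; 12x_1+5x_2\le17, \qquad
  \ISC{n}:\; x_1\le r_n, \qquad
  \OPC{n}:\; x_2\le r_n .
\end{align*}
All of them follow from $x_1,x_2\le1$, and so are valid for every $\mip(t)$.
The first two lemmas show that the method stops exactly when it selects $\GC$.

\begin{lemma}\label{lem:weak}
After $n\ge0$ rounds in which $\GC$ was not selected, the relaxation of
$\mip(t)$ has a unique optimum. Its first coordinate is fractional, and all
three candidates of round $n+1$ separate it.
\end{lemma}

\begin{proof}
Let $p$ be the smallest of $\frac32$ and the right-hand sides of the integer
support cuts added so far. Then $r_n\le p\le\frac32$, and the point $(p,r_n)$
satisfies the original inequalities and all added cuts. One of $x_1\le r_n$ and
$x_2\le r_n$ is a constraint of the relaxation, as is $x_2\le x_1$. Hence every
point of the relaxation has $x_1\le p$ and $x_2\le r_n$. As both objective
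coefficients are positive, $(p,r_n)$ is the unique optimum. Finally,
$\frac32\ge p\ge r_n>r_{n+1}>1$, so $p$ is fractional and $(p,r_n)$ violates
$\GC$, $\ISC{n+1}$, and $\OPC{n+1}$.
\end{proof}

\begin{lemma}\label{lem:good}
Once $\GC$ is added, $(1,1)$ is the unique optimum of the relaxation of
$\mip(t)$.
\end{lemma}

\begin{proof}
The point $(1,1)$ lies in the relaxation, and every point of the relaxation
satisfies
\begin{align*}
  17\,\bc_t^{\intercal}\bx
  = (14+t)(12x_1+5x_2)+(117-5t)(x_2-x_1) \le 17\,(14+t).
\end{align*}
Equality holds exactly when $12x_1+5x_2=17$ and $x_1=x_2$, that is, at $(1,1)$.
\end{proof}

We next determine the weights that select $\GC$. Define the positive numbers
\begin{align*}
  L(t):=\frac{52-12t}{13\,\|\bc_t\|_2}, \qquad
  U(t):=\frac{52-t}{13\,\|\bc_t\|_2}.
\end{align*}
The function $h(z):=z/(\frac12+z)$ is strictly increasing from $(0,\infty)$ to
$(0,1)$. Set $\lb(t):=h(L(t))$ and $\ub(t):=h(U(t))$, which are continuous in
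$t$, and let
\begin{align*}
  \I(t):=\{\lambda : \lb(t)\le\lambda\le\ub(t)\}.
\end{align*}

\begin{lemma}\label{lem:interval}
On $\mip(t)$, the method with weight $\lambda$ never stops if
$\lambda\notin\I(t)$. It stops at $(1,1)$ after one round if $\lambda$ is in
the interior of $\I(t)$.
\end{lemma}

\begin{proof}
Since $\|(12,5)\|_2=13$, the candidates have the following measures in every
round:
\begin{align*}
\begin{array}{c|ccc}
  & \ISC{n} & \GC & \OPC{n}\\ \hline
  \isp & 1 & 1/2 & 0\\
  13\,\|\bc_t\|_2\cdot\obp & 39+13t & 91+12t & 143
\end{array}
\end{align*}
Substituting into \eqref{eq:score} gives
\begin{align*}
  \score(\GC)-\score(\OPC{n}) &= \tfrac{\lambda}{2}-(1-\lambda)L(t)
     = \bigl(\tfrac12+L(t)\bigr)\bigl(\lambda-\lb(t)\bigr),\\
  \score(\GC)-\score(\ISC{n}) &= (1-\lambda)U(t)-\tfrac{\lambda}{2}
     = \bigl(\tfrac12+U(t)\bigr)\bigl(\ub(t)-\lambda\bigr).
\end{align*}
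If $\lambda\notin\I(t)$, one of these differences is negative in every round.
Then $\GC$ is never selected, and the method never stops by Lemma
\ref{lem:weak}. If $\lambda$ is in the interior of $\I(t)$, both differences
are positive. Then $\GC$ is selected in the first round, and Lemma
\ref{lem:good} applies.
\end{proof}

\begin{lemma}\label{lem:disjoint}
The intervals $\I(12^{-k})$, $k=0,1,2,\dots$, have positive length and are
pairwise disjoint.
\end{lemma}

\begin{proof}
For $0<t\le1$ we have $\|\bc_{t/12}\|_2<\|\bc_t\|_2$, and therefore
\begin{align*}
  L(t) \;<\; U(t)=\frac{52-t}{13\,\|\bc_t\|_2}
  \;<\; \frac{52-t}{13\,\|\bc_{t/12}\|_2}=L(t/12).
\end{align*}
Applying $h$ gives $\lb(t)<\ub(t)<\lb(t/12)$. Each interval thus has positive
length and lies strictly to the left of the next.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:disjoint} and the pigeonhole principle, there is a
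$t^*=12^{-k}$ with $0\le k\le|\Lambda|$ such that
$\I(t^*)\cap\Lambda=\emptyset$. Choose a closed interval $K$ of positive length
in the interior of $\I(t^*)$. The interval $\I(t^*)$ is closed, $\Lambda$ is
finite, and $\lb$ and $\ub$ are continuous. Hence, for all $t\in(0,1]$ close
enough to $t^*$, the interval $\I(t)$ still misses $\Lambda$ and still contains
$K$ in its interior. Take as the family the instances $\mip(t)$ for the
infinitely many rational such $t$. Lemma \ref{lem:interval} gives (i) and (ii).
No round follows the selection of $\GC$ by Lemma \ref{lem:good}, so by Lemma
\ref{lem:weak} every cut offered separates the current LP optimum.
\end{proof}

In case (i) the LP values do not even converge to the optimal value $14+t$.
Both coordinates of every LP optimum exceed $\frac54$, so the values stay above
$\frac54(14+t)$.

The same lemmas give two further statements. In the first, the instances are
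fixed before the grid is chosen. The second is the corollary that accompanies
the theorem in \cite{turner}.

\begin{corollary}
Each instance $\mip(12^{-k})$, $k\ge0$, is solved in one round by an interval
of weights of positive length, but the values of any finite grid $\Lambda$
together solve at most $|\Lambda|$ of these instances. The instances $\mip(t)$
with $-1\le t<0$ are solved by no weight.
\end{corollary}

\begin{proof}
The first statement follows from Lemmas \ref{lem:interval} and
\ref{lem:disjoint}, as each weight lies in at most one $\I(12^{-k})$. For
$t<0$ we have $L(t)>U(t)$, so $\I(t)$ is empty and Lemma \ref{lem:interval}
gives the second.
\end{proof}

\end{document}
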